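# Counting the exceedances of an empirical $L^p$-quantile: distribution-free accuracy and an inverse Ackermann law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite estimators of extreme quantiles use the number of observations above an empirical $L^p$-quantile, although this threshold is computed from the same observations. We ask how far the count can be trusted for an i.i.d. sample of size $n$ from an arbitrary continuous distribution. Its standardized deviation from $n$ times the true exceedance probability is at most $(1+o_{\mathbb P}(1))\sqrt{2\log a(n)}$, where $a$ is the inverse Ackermann function. This holds uniformly in the distribution, the power $p>1$ and the level $\alpha$. The bound is attained, constant included, when $p\in(1,3/2]$ is rational and $\log n\le n(1-\alpha)\le n^{2-p}$. By contrast, for fixed $p>1$ the deviation is uniformly bounded in probability when $\alpha\ge1/2$ and $n(1-\alpha)\ge n^\theta$ for some $\theta>\max(2-p,0)$. On the event that the count is at least $(\log n)^6$, we find the exact asymptotic worst case of its upper tail and a distribution-free confidence interval.

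**Keywords.** Ackermann function, empirical process, exceedances, expectiles, extremes, $L^p$-quantiles.

## 1 Introduction

The $L^p$-quantiles minimize an asymmetric power loss. They include the expectiles of Newey and Powell (1987), for $p=2$, and in particular the mean. Their extreme value theory is due to Daouia et al. (2019), who proposed to estimate an extreme quantile by extrapolating from an intermediate $L^p$-quantile. This requires knowing how often the $L^p$-quantile is exceeded. Stupfler and Usseglio-Carleve (2023) count the exceedances in the sample and convert the count into a tail index estimator, extending the expectile-based estimator of Girard et al. (2022).

Threshold and count come from the same data. Does the count nevertheless measure the true exceedance probability with binomial accuracy, whatever the distribution? For an empirical quantile it does, because the exceedance probability has a Beta law. An empirical $L^p$-quantile depends on the value of every observation, and could tend to settle where the empirical tail happens to be too heavy.

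Earlier work treats a fixed, regular distribution. David (1962) and Ghosh (1971) studied the rank of the sample mean, and Efron (1991) calibrated expectile regression by counting residuals. General results on empirical processes at estimated arguments are given by van der Vaart and Wellner (2007). To our knowledge, the best distribution-free bound available is the one that holds for any data-dependent threshold. It inflates the binomial error by $\sqrt{2\log\log n}$ (Eicker, 1979; Jaeschke, 1979).

We show that for $L^p$-quantiles the factor can be reduced to $\sqrt{2\log a(n)}$, with $a$ the inverse Ackermann function, and that no further reduction is possible in general. Write $k=n(1-\alpha)$. For $1<p\le3/2$ and $k=n^\theta$ with $0<\theta<1$, binomial accuracy holds uniformly over continuous distributions if and only if $\theta>2-p$. For expectiles and for the mean it holds at all levels $\alpha\ge1/2$ with $k$ at least a fixed power of $n$.

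Two ideas are borrowed. Sorting indices into levels of the Ackermann hierarchy follows the analysis of set union by Tarjan (1975). The worst-case tail in Theorem 4, and the circular boundary behind it, were found by Proschan and Hunsberger (1995) for clinical trials whose size is chosen after one interim look. What we add there is that, once the count is large, an $L^p$-quantile can do no more than take one such look.

Section 2 fixes the notation and Section 3 states the results. Appendix A contains the auxiliary lemmas and Appendix B the proofs of the theorems.

## 2 Setting, notation and model

Let $Y_1,\dots,Y_n$, $n\ge2$, be independent with a continuous distribution function $F$, and let $\overline F=1-F$. No moment or tail condition is imposed. For $p>1$ and $\alpha\in(0,1)$, set
$$\nu=p-1,\qquad \kappa=\frac{1-\alpha}{\alpha},\qquad K=n\kappa,\qquad \psi(x)=|x|^\nu\big(\mathbb 1_{\{x>0\}}-\kappa\mathbb 1_{\{x<0\}}\big).$$
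The empirical $L^p$-quantile $\widehat q=\widehat q_\alpha(p)$ is the unique zero of the continuous, strictly decreasing function $S(u)=\sum_{i=1}^n\psi(Y_i-u)$. We study
$$N_n=\sum_{i=1}^n\mathbb 1_{\{Y_i>\widehat q\}},\qquad \Lambda_n=n\overline F(\widehat q),\qquad Z_n=\frac{N_n-\Lambda_n}{\sqrt{1+\Lambda_n}}.$$

Let $k_n=n(1-\alpha_n)$ and $g_p(\gamma)=\gamma/\mathrm B(p,\gamma^{-1}-p+1)$, with $\mathrm B$ the Beta function. Before bias correction, the tail index estimator of Stupfler and Usseglio-Carleve (2023) solves $g_p(\widehat\gamma)=N_n/k_n$. With this estimator, their composite quantile estimator at level $\alpha_n'$ becomes
$$\Big(\frac{1-\alpha_n'}{1-\alpha_n}\Big)^{-\widehat\gamma}\,\widehat q\;[g_p(\widehat\gamma)]^{\widehat\gamma}=\widehat q\,\Big(\frac{N_n/n}{1-\alpha_n'}\Big)^{\widehat\gamma}.$$
The method thus treats $\widehat q$ as the quantile of level $1-N_n/n$, and $Z_n$ is the standardized error in doing so. Under the assumptions of their Proposition 1, $\Lambda_n/k_n\to g_p(\gamma)$ in probability. Weak convergence of the tail empirical process then makes $Z_n$ asymptotically standard normal.

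On the positive integers, define $A_0(x)=x+1$, and let $A_{j+1}(x)$ be the $x$-fold iterate of $A_j$ at $x$. Then $A_1(x)=2x$, $A_2(x)=x2^x$, and $A_3(x)$ is at least a tower of $x$ twos. The inverse Ackermann function is
$$a(n)=\min\{j\ge2:\ A_j(2)\ge n\}.$$
It tends to infinity, although $a(n)\le4$ for all $n$ below a tower of 2048 twos.

We write $\overline\Phi$ for the standard normal survival function. Suprema over $F$ range over all continuous distribution functions.

## 3 Main results

### 3.1 A universal bound and its sharpness

**Theorem 1.** *For every $\varepsilon>0$,*
$$\lim_{x\to\infty}\ \sup_{n,F,p,\alpha}\ \mathbb P\Big(|Z_n|>(1+\varepsilon)\sqrt{2\log a(n)}+x\Big)=0.$$

The slowly growing term cannot be removed.

**Theorem 2.** *Let $1<p\le3/2$, and suppose that $\log n\le k_n\le n^{2-p}$ for large $n$. There are $x_n\to\infty$ and continuous distributions $F_n$ such that $\mathbb P(Z_n\ge x_n)\to1$ when the sample is drawn from $F_n$. The same holds along a subsequence for a single continuous distribution $F$. If $p$ is rational, one may take $x_n=\sqrt{2\log a(n)}-5$ in both statements.*

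For rational $p$, the two theorems give $Z_n/\sqrt{2\log a(n)}\to1$ in probability under $F_n$.

The mechanism is the following. A distribution can be arranged so that the equation $S(u)=0$ takes a look at one block of large observations. The root stays just below that block if the block is overfull, and otherwise moves down past a much larger one. A second look has to be prepared separately for each possible value of the first count. Each preparation enlarges the counts, and so multiplies the number of cases for the next look. Arranging $d$ looks therefore costs a sample size at about the $d$th level of the Ackermann hierarchy, and the best of $d$ looks has size $\sqrt{2\log d}$.

### 3.2 Levels at which binomial accuracy is distribution-free

**Theorem 3.** *Fix $p>1$ and $\max(2-p,0)<\theta<1$. Then*
$$\lim_{x\to\infty}\ \sup\ \mathbb P(|Z_n|>x)=0,$$
*where the supremum is over all $n$, all $F$ and all $\alpha\ge1/2$ with $n(1-\alpha)\ge n^\theta$.*

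This covers the sample mean, and sample expectiles with $k_n\ge n^\theta$ for any $\theta>0$. For $p\le3/2$, Theorem 2 shows that the exponent $2-p$ is sharp. At the value $p=1.4$, suggested as a good compromise by Stupfler and Usseglio-Carleve (2023), the transition occurs at $k_n=n^{0.6}$.

We do not determine the worst case for $3/2<p<2$ with $k_n\le n^{2-p+o(1)}$, or for $p\ge2$ with $k_n=n^{o(1)}$. Nor do we determine the rate of divergence for irrational $p$. Theorem 1 applies in all these cases.

### 3.3 Distribution-free critical values

For $x>0$, let
$$\Pi(x)=\overline\Phi(x)+\tfrac14e^{-x^2/2}.$$

**Theorem 4.** *For every $x>0$ and either choice of sign,*
$$\limsup_{n\to\infty}\ \sup_{F,p,\alpha}\ \mathbb P\big(\pm Z_n>x,\ N_n\ge(\log n)^6\big)\le\Pi(x).$$
*For any fixed $p>1$, and any $\alpha_n\ge1/2$ with $k_n\ge n^\theta$ for some $\theta>0$ and large $n$,*
$$\lim_{n\to\infty}\ \sup_F\ \mathbb P\big(Z_n>x,\ N_n\ge(\log n)^6\big)=\Pi(x).$$

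A nominal one-sided level of 2.5% can thus become $\Pi(1.96)\approx6.2\%$, even for the sample mean. Since $\Pi(2.36)<0.025$, replacing 1.96 by 2.36 restores validity.

**Corollary 1.** *We have*
$$\limsup_{n\to\infty}\ \sup_{F,p,\alpha}\ \mathbb P\Big(\Big|\overline F(\widehat q)-\frac{N_n}{n}\Big|>2.36\,\frac{\sqrt{N_n}}{n},\ N_n\ge(\log n)^6\Big)<0.05.$$

These guarantees are asymptotic, and the exponent 6 has not been optimized.

## Appendix A Preliminary results

The letters $C,c$ denote positive constants, which are absolute in Lemmas A.1 and A.2.

Let $Q(t)=\inf\{y:\overline F(y)\le t\}$. Since $F$ is continuous, $\overline F(Q(t))=t$ and $Q$ is strictly decreasing. We take $Y_i=Q(U_i)$ with independent uniform variables $U_i$. Put $\widehat t=\Lambda_n/n$ and $\Delta(t)=\#\{i:U_i\le t\}-nt$, with $\Delta(t)=0$ for $t>1$. If $U_i<\widehat t$ then $Y_i>\widehat q$, and if $Y_i>\widehat q$ then $U_i\le\widehat t$. Hence, almost surely,
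$$|N_n-\Lambda_n-\Delta(\widehat t)|\le1.\tag{A.1}$$

**Lemma A.1.** *Let $f$ be nonincreasing on $(0,1)$, with $f(s)-f(s')\ge w>0$ for some $s<s'$. Then for $x\ge1$,*
$$\mathbb P\Big(\Big|\sum_if(U_i)\Big|\le xw\Big)\le\frac{Cx}{\sqrt{n\min(s,1-s')}}.$$

*Proof.* Let $\mathcal Q(X)$ be the largest probability that $X$ lies in a closed interval of length $w/2$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that $\mathcal Q(\sum_iX_i)\le C[n(1-\mathcal Q(X_1))]^{-1/2}$ for i.i.d. $X_i$. Here $1-\mathcal Q(f(U_1))\ge\min(s,1-s')$, and at most $5x$ such intervals cover $[-xw,xw]$. ∎

For $j\in\mathbb Z$, let $m_j=2^j$ and $t_j=m_j/n$. When $t_j<1$, set
$$u_j=Q(t_j),\qquad f_j(t)=\psi(Q(t)-u_j),\qquad S_j=S(u_j)=\sum_if_j(U_i).$$
The function $f_j(t)$ decreases in $t$, increases in $j$ and vanishes at $t=t_j$.

For an integer $r\ge1$, let $J_r=\{j\ge100r:\ t_{j+r}\le1/4\}$. For $j\in J_r$, define
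$$w_j^+=f_j(t_{j-r}),\qquad w_j^-=-f_j(t_{j+r}),\qquad w_j=w_j^++w_j^-,\qquad b_j=m_j^{0.55}w_j.$$
We call $L_j=\{|S_j|\le b_j\}$ a *near tie*. These objects all depend on $r$. Without a near tie, the observations near $t_j$ have almost no influence on the sign of $S_j$. The next two lemmas bound the expected number of near ties.

**Lemma A.2.** *For all $r\ge1$, $\sum_{j\in J_r}\mathbb P(L_j)\le Cr\,a(n)$.*

*Proof.* It suffices to bound the sum over one residue class modulo $2r+1$ by $Ca(n)$. All near ties below are indexed in this class.

Let $R_j$ be the event that

- every interval $(t_{h-1},t_h]$ with $h\ge j/2$ and $t_h\le1$ contains at least $m_h/4$ of the $U_i$;
- each of $(1/4,1/2]$ and $(1/2,1)$ contains at least $n/8$ of them.

Chernoff's bound gives $\sum_j\mathbb P(R_j^c)\le C$. We may therefore replace $L_j$ by $L_j'=L_j\cap R_j$.

Let $i<j$. On $(t_{j-r-1},t_{j-r}]$ we have $f_j\ge w_j^+$ and $f_i\le-w_i^-$, and $f_j\ge f_i$ everywhere. Since $m_{j-r}/4\ge m_j^{0.95}$, it follows that
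$$S_j-S_i\ge m_j^{0.95}(w_j^++w_i^-)\quad\text{on }R_i.\tag{A.2}$$

*Step 1: two reductions.* If $|f_j(1/2)|>m_j^{0.15}w_j$, then Lemma A.1 with $s=t_j$ and $s'=1/2$ gives $\mathbb P(L_j)\le Cm_j^{-0.1}$. This is summable, so we keep only the indices with
$$|f_j(1/2)|\le m_j^{0.15}w_j.\tag{A.3}$$

Suppose that two such indices $i<j$ both satisfy $w^->w^+$. Then $w_j\le2|f_j(1/2)|\le2|f_i(1/2)|\le2m_j^{0.15}w_i$. On $L_i'\cap L_j'$, (A.2) would give
$$\tfrac12m_j^{0.95}w_i\le b_i+b_j\le3m_j^{0.7}w_i,$$
which is false. These indices thus contribute at most 1. It remains to treat the set $\mathcal A$ of indices satisfying (A.3) and $w_j^+\ge w_j^-$.

*Step 2: an order on $\mathcal A$.* Write $i\prec j$ if $i<j$ and
$$b_h\le m_i^{0.4}w_i^+\quad\text{for all }h\in\mathcal A\cap(i,j].$$
This relation is transitive, because $m_j^{0.4}w_j^+\le b_j$. The successors of $i$ form a set $\mathcal A\cap(i,e(i)]$, where $e(i)$ is the largest successor, or $e(i)=i$ if there is none. We claim that
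$$\text{if }i<j\text{ and }L_i'\cap L_j'\text{ occurs, then }S_j-S_i\le2b_i\text{ and }i\prec j;\tag{A.4}$$
$$\text{if }i\prec j\text{, then }\mathbb P(L_j)\le Cm_i^{-0.09}.\tag{A.5}$$

For (A.4), inequality (A.2) gives $\frac12m_h^{0.4}b_h\le S_j-S_i\le b_i+b_j$ for every $h\in\mathcal A\cap(i,j]$. Taking $h=j$ shows that $b_j\le b_i$. Then $b_h\le4m_i^{-0.4}b_i\le8m_i^{0.15}w_i^+\le m_i^{0.4}w_i^+$.

For (A.5), note that $f_j(t_{i-r})-f_j(1/2)\ge w_i^+$ and $m_{i-r}\ge m_i^{0.99}$, and apply Lemma A.1.

*Step 3: ranks.* The *rank* of $i$ is the least $d\ge0$ with $e(i)<A_d(i)$. It is at most $a(n)$, since $e(i)<n$. Call $j$ *primary* if no $i\prec j$ has the same rank as $j$. By (A.4), the events $L_j'$ are disjoint as $j$ ranges over the primary indices of a given rank. Primary indices therefore contribute at most $a(n)+1$.

Assign every other $j$ to the largest $i\prec j$ of the same rank. Let $j_1<\dots<j_s$ be assigned to $i$, with common rank $d$, which is necessarily at least 1. These indices are pairwise incomparable, so
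$$j_{h+1}>e(j_h)\ge A_{d-1}(j_h).$$
Thus $e(i)\ge e(j_s)$ is at least the $s$-fold iterate of $A_{d-1}$ at $i$. As $e(i)<A_d(i)$, we get $s<i$. By (A.5), the non-primary indices contribute at most $C\sum_i i\,m_i^{-0.09}\le C$. ∎

**Lemma A.3.** *Under the assumptions of Theorem 3, $\sum_{j\in J_r}\mathbb P(L_j)\le Cr$ for all $r\ge1$, where $C$ depends only on $p$ and $\theta$.*

*Proof.* We keep the notation of the previous proof and must bound $\sum_{j\in\mathcal A}\mathbb P(L_j')$. We may assume that $n$ is large. Note that $\kappa\le1$ and $K\ge n^\theta$.

Consider first the indices with $m_j\ge(\log n)^{20}$. Those with a predecessor in the same range contribute $O((\log n)^{1-1.8})$, by (A.5). The others have disjoint events $L_j'$, by (A.4). From now on, all indices satisfy $m_j<(\log n)^{20}$.

Let $\mu=Q(1/2)$ and $D_j=u_j-\mu$, and define $\xi_j$ by $w_j^+=K^{\xi_j}D_j^\nu$. Condition (A.3) gives $\kappa D_j^\nu\le2(\log n)^3w_j^+$. Since $\kappa\ge K^{1-1/\theta}$,
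$$\xi_j\ge1-1/\theta-o(1).\tag{A.6}$$

*Indices with $\xi_i\le1/2$.* Suppose that $L_i'\cap L_j'$ occurs, with $i<j$ and $\xi_i\le1/2$. On $R_i$,
$$S_j-S_i\ge cKD_i^{\nu-1}(u_i-u_j).$$
This follows by keeping the observations with $U\in(1/4,1/2]$ when $\nu\le1$, and those with $U>1/2$ when $\nu>1$. By (A.4), $(u_i-u_j)/D_i\le C(\log n)^{11}K^{\xi_i-1}$. In particular $D_j\ge D_i/2$. Since $w_j^+\le(u_i-u_j)^\nu$, we obtain
$$\xi_j\le\nu(\xi_i-1)+o(1).$$

Starting from $1/2$, the iterates of $\xi\mapsto\nu(\xi-1)$ decrease to $-\infty$ if $\nu\ge1$, and to $1-1/(1-\nu)$ if $\nu<1$. As $\theta>1-\nu$, they fall below $1-1/\theta$ after a fixed number of steps. By (A.6), only a bounded number of events $L_i'$ with $\xi_i\le1/2$ can occur together.

*Indices with $\xi_i>1/2$.* For two such indices $i<j$, we have $D_i\ge(w_j^+)^{1/\nu}>K^{1/(2\nu)}D_j$. There is thus a fixed integer $s$ with the following property. If $s+1$ of these events occur, the first index $i$ and the last index $j$ satisfy $(D_j/D_i)^{\min(\nu,1)}\le n^{-2}$.

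For an interval $I$ with endpoint $u_j$ and any real $y$,
$$\int_I|y-u|^{\nu-1}du\asymp|I|\,(|I|+|y-u_j|)^{\nu-1},$$
with constants depending only on $\nu$. Apply this to $[\mu,u_j]$ and $[u_j,u_i]$, with $y$ each observation in turn. Together with (A.4), it gives
$$0\le S(\mu)-S_j\le C\kappa^{-1}(D_j/D_i)^{\min(\nu,1)}(S_j-S_i)\le Cb_i/n\le w_i^+.$$
Since $i\prec j$, the event $\mathcal E_i=\{|S(\mu)|\le2m_i^{0.4}w_i^+\}$ then occurs.

Hence at most $s$ of the events $L_i'\setminus\mathcal E_i$ occur together. Finally, Lemma A.1 gives $\mathbb P(\mathcal E_i)\le Cm_i^{-0.09}$, which is summable. ∎

The next lemma shows that the expected number of near ties plays the role of the number of terms in a union bound.

**Lemma A.4.** *Consider a family of quadruples $(n,F,p,\alpha)$ for which $\sum_{j\in J_r}\mathbb P(L_j)\le C_0rH_n$ for all $r\ge1$, where $H_n\ge1$. For every $\varepsilon>0$, uniformly over this family,*
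$$|Z_n|\le(1+\varepsilon)\sqrt{2\log H_n}+O_{\mathbb P}(1).$$

*Proof.* Let $\tau=\min\{j:\ t_j\ge1\text{ or }S_j\ge0\}$, so that $t_{\tau-1}\le\widehat t\le t_\tau$. Fix a large integer $s$, on which constants may depend.

*Step 1: localization.* Let $\beta_h$ be $\Delta$ minus its linear interpolant between $t_{h-s}$ and $t_{h+s}$. Let $z_h$ and $\zeta_h$ be the suprema over $[t_{h-1},t_h]$ of $|\Delta(t)|/\sqrt{nt}$ and $|\beta_h(t)|/\sqrt{nt}$, respectively. Then
$$|z_h-\zeta_h|\le2^{(1-s)/2}z_{h-s}+2^{-s/2}z_{h+s}.$$
For a sequence $(x_h)$, write $x^*=\sup_{v\in\mathbb Z}2^{-|v|/4}x_{\tau+v}$. The variable $z^*$ is finite, and the last display gives $z^*\le\zeta^*+3\cdot2^{-s/4}z^*$. By (A.1),
$$|Z_n|\le1+(1-3\cdot2^{-s/4})^{-1}\zeta^*.\tag{A.7}$$

*Step 2: a conditional tail bound.* For an interval $W$, let $\mathcal G_W$ be generated by the variables $U_i\mathbb 1_{\{U_i\notin W\}}$. Let $W_h=(t_{h-s},t_{h+s}]$, and let $M_h$ be the number of points in it. For a large constant $h_0$, put $\widetilde\zeta_h=\zeta_h$ if
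$$h\ge h_0,\qquad t_{h+s}\le1,\qquad M_h\le(1+2^{-s})n|W_h|,\qquad \zeta_h\le m_h^{1/4},$$
and $\widetilde\zeta_h=0$ otherwise.

Given $\mathcal G_{W_h}$, the process $\beta_h$ is, after rescaling $W_h$ to $(0,1]$, the centered counting process $X$ of $M_h$ uniform points. Since $X(v)/(1-v)$ is a martingale, the inequalities of Doob and Bernstein give
$$\mathbb P\Big(\sup_{v\le b}|X(v)|\ge x\Big)\le2\exp\Big(-\frac{(1-b)^2x^2}{2M_hb+x}\Big).$$
Split $[t_{h-1},t_h]$ into $2^s$ equal pieces and apply this to each, with $b\le2^{-s}$. For every $W\supset W_h$ and $y\ge0$, we get
$$\mathbb P(\widetilde\zeta_h>y\mid\mathcal G_W)\le\phi(y):=2^{s+1}e^{-c_sy^2/2},\qquad\text{where }c_s\to1\text{ as }s\to\infty.\tag{A.8}$$

The same estimate and Chernoff's bound give $\mathbb P(\widetilde\zeta_h\ne\zeta_h)\le C\exp(-cm_h^{1/2})$ when $h\ge h_0$ and $t_{h+s}\le1$. For fixed $h_1$, the supremum of $\zeta_h$ over $h\le h_1$ is $O_{\mathbb P}(1)$, because $(n\min_iU_i)^{-1}=O_{\mathbb P}(1)$. The same is true over the indices with $t_{h+s}>1$, because $\sup|\Delta|=O_{\mathbb P}(\sqrt n)$. Consequently
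$$\zeta^*\le\widetilde\zeta^*+O_{\mathbb P}(1).\tag{A.9}$$

*Step 3: decoupling.* Fix $v\in\mathbb Z$ and an integer $J\ge1$, and take $r=|v|+s+1$. Let $j>100r+J$ satisfy $t_{j+r}\le1/4$. Put $W=(t_{j-r},t_{j+r-1}]$, which contains $W_{j+v}$.

For $h\in\{j-1,j\}$, let $\overline S_h=\mathbb E[S_h\mid\mathcal G_W]$. The oscillation of $f_h$ on $W$ is at most $w_h$, and $W$ contains at most $m_j^{1.01}$ points except with probability $e^{-cm_j}$. By Hoeffding's inequality, $|S_h-\overline S_h|\le b_h/2$ for both values of $h$, outside an event of probability at most $C/m_j$.

Outside this event, $E_j=\{\overline S_{j-1}\le b_{j-1}/2,\ \overline S_j\ge-b_j/2\}$ satisfies
$$\{\tau=j\}\subset E_j\subset\{\tau=j\}\cup L_{j-1}\cup L_j.$$
Since $E_j\in\mathcal G_W$, inequality (A.8) yields
$$\mathbb P(\tau=j,\ \widetilde\zeta_{j+v}>y)\le\phi(y)\big[\mathbb P(\tau=j)+\mathbb P(L_{j-1})+\mathbb P(L_j)\big]+C/m_j.$$

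Only $O(r+J)$ other values of $j$ have $\widetilde\zeta_{j+v}$ not identically zero, and each contributes at most $\phi(y)$. Summing over $j$,
$$\mathbb P(\widetilde\zeta_{\tau+v}>y)\le C(rH_n+J)\phi(y)+C2^{-r-J}.$$
Replace $y$ by $2^{|v|/4}y$ and sum over $v$. For $y\ge1$,
$$\mathbb P(\widetilde\zeta^*>y)\le C(H_n+J)e^{-c_sy^2/2}+C2^{-J}.$$
As $J$ is arbitrary, $\widetilde\zeta^*\le\sqrt{2c_s^{-1}\log H_n}+O_{\mathbb P}(1)$. Combine this with (A.7) and (A.9), and take $s$ large. ∎

The last lemma says that almost nested Gaussian half-spaces amount to a single look.

**Lemma A.5.** *Let $\xi_0,\dots,\xi_G,\eta_1,\dots,\eta_G$ be jointly Gaussian standard normal variables with nonnegative correlations. Let $E_i=\{\xi_i\ge h_i\}$ and $\varepsilon=\sum_i\mathbb P(E_{i-1}\setminus E_i)$. For $x>0$ and either sign,*
$$\mathbb P\Big(\bigcup_{i=1}^G(E_i\setminus E_{i-1})\cap\{\pm\eta_i>x\}\Big)\le\Pi(x)+o(1)\quad\text{as }\varepsilon\to0,$$
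*uniformly in $G$, the thresholds and the correlations.*

*Proof.* For independent standard normal variables $\xi,\eta$, define the measure
$$\pi(I)=\mathbb P(\pm\xi\in I,\ \xi_+^2+\eta_+^2>x^2).$$
Its total mass is $\Pi(x)$. For $0\le\rho\le1$ we have $\rho\xi+\sqrt{1-\rho^2}\,\eta\le(\xi_+^2+\eta_+^2)^{1/2}$. Therefore $\mathbb P(\xi_j\in I,\ \pm\eta_i>x)\le\pi(I)$ for all $i,j$.

The decreases of the sequence $\overline\Phi(h_i)$ add up to at most $\varepsilon$. Hence the numbers $\pi_i=\pi([h_i,h_{i-1}))$ satisfy $\sum_i\pi_i\le\Pi(x)+\varepsilon$.

Fix $R>0$. The indices with $h_{i-1},h_i$ both above $R$, or both below $-R$, together contribute at most $2\overline\Phi(R)+2\varepsilon$.

For small $\varepsilon$, the sequence $(h_i)$ crosses each of $[R,R+1]$ and $[-R-1,-R]$ at most once, and only downwards. An index that makes such a crossing in one step contributes at most $\pi_i+\overline\Phi(R)$. To see this, drop the constraint whose threshold exceeds $R$ in absolute value.

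For each remaining index, $h_{i-1}$ and $h_i$ lie in $[-R-1,R+1]$. Write
$$\xi_{i-1}=\sqrt{1-\sigma_i^2}\,X+\sigma_iX',\qquad \xi_i=\sqrt{1-\sigma_i^2}\,X-\sigma_iX',$$
with $X,X'$ independent standard normal and $0\le\sigma_i\le1/\sqrt2$. The contribution of $i$ is at most
$$\pi_i+\mathbb P(\xi_i\ge h_{i-1}>\xi_{i-1})\le\pi_i+\sigma_i.$$

Let $T\ge1$. If $|h_i-h_{i-1}|\le T\sigma_i$ and $X'\in[T,T+1]$, then $E_{i-1}\setminus E_i$ corresponds to an interval of values of $X$ that has length at least $\sigma_i$ and lies in a bounded set. So in every case
$$\sigma_i\le|h_i-h_{i-1}|/T+C_{R,T}\,\mathbb P(E_{i-1}\setminus E_i).$$
Over the remaining indices this sums to at most $C_R(1+2\varepsilon)/T+C_{R,T}\,\varepsilon$. Let $\varepsilon\to0$, then $T\to\infty$, then $R\to\infty$. ∎

## Appendix B Proofs of main results

### B.1 Proofs of Theorems 1 and 3

For Theorem 1, combine Lemmas A.2 and A.4 with $H_n=a(n)$. For Theorem 3, combine Lemmas A.3 and A.4 with $H_n=1$. ∎

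### B.2 Proof of Theorem 2

Here $0<\nu\le1/2$, and constants may depend on $\nu$. Let $d$ be a large integer and $x=\sqrt{2\log d}-2$. We construct a discrete distribution that takes $d$ looks, and make it continuous at the end.

*Step 1: the expected counts.* Let $X_0=\{0,1,\nu\}$. Obtain $X_{T+1}$ by adjoining to $X_T$ all well-defined numbers $u\pm v$, $uv$, $u/v$, $|u|^\nu$ and $|u|^{1/\nu}$ with $u,v\in X_T$. Let $\chi(T)$ be the largest value of $\max(|u|,1/|u|)$ over nonzero $u\in X_T$. Define
$$\lambda_0=d^2,\qquad \lambda_{i+1}=\Gamma(\lambda_i),\qquad \Gamma(\lambda)=\lceil16\lambda^2\chi(4\lambda)^2\rceil.$$
Atom number $i$ will have mass $\lambda_i/n$. An integer vector $M=(M_0,\dots,M_i)$ is *admissible* if $\lambda_h/2\le M_h\le2\lambda_h$ for all $h\le i$. There are at most $\lambda_i^2$ such vectors.

*Step 2: a tree of atoms.* A node of depth $\ell\in\{0,\dots,d-1\}$ is a vector $z=(z_0,\dots,z_\ell)$, with an offset $g>0$. The root is $z=(0)$, with $g=1$. Nodes are visited depth first. A visit creates the next atom, numbered $i$ say, with address
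$$y^i=(z_0,\dots,z_{\ell-1},z_\ell+g,0,\dots,0)\in\mathbb R^{d+1}.$$
For admissible $M=(M_0,\dots,M_i)$, put
$$G_z(M)=\sum_hM_h\,(y^h_\ell-z_\ell)_+^\nu,$$
where the sum is over the $h\le i$ such that $y^h$ agrees with $z$ in all coordinates before $\ell$. Define
$$v_z(M)=G_z(M)^{1/\nu}\ \text{ if }\ell=0,\qquad v_z(M)=\frac{G_z(M)}{\nu z_1^{\nu-1}}\ \text{ if }\ell\ge1.$$

Let $V_z$ be the set of values of $v_z$. Let $v_z^*$ be its largest value subject to $M_i\le\lambda_i+x\sqrt{\lambda_i}$. If $\ell<d-1$, the children of $z$ are the nodes $(z,v)$ with $v\in V_z$ and $v\le v_z^*$. They are visited in decreasing order of $v$. Their offset is half the smallest gap in $V_z$.

By induction, all coordinates, offsets and elements of the sets $V_z$ produced up to this visit belong to $X_{4\lambda_i}$, as do their pairwise differences. Indeed, the earlier numbers and the integers $M_h$ belong to $X_{2\lambda_i}$, and at most $i+20$ further nested operations are needed.

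For $i\ge1$ we thus have $g\ge1/\chi(4\lambda_{i-1})$, and the terms $h<i$ of $G_z$ add up to at most
$$4\lambda_{i-1}\chi(4\lambda_{i-1})^\nu\le\sqrt{\lambda_i}\,g^\nu.$$
For $i=0$ there are no such terms. Hence, for admissible $M$,
$$M_i>\lambda_i+(x+1)\sqrt{\lambda_i}\ \Longrightarrow\ v_z(M)>v_z^*\ \Longrightarrow\ M_i>\lambda_i+x\sqrt{\lambda_i}.\tag{B.1}$$

Let $R$ be the number of the last atom, and let $B=\Gamma(\lambda_R)$. This number does not depend on $n$. It bounds $d$, the total of any admissible vector, and the absolute values of all the nonzero numbers above and of their reciprocals.

*Step 3: a walk in the tree.* Given admissible counts $M_0,\dots,M_R$, start at the root. At node $z$, stop with *success* if $v_z(M)>v_z^*$. Otherwise move to $(z,v_z(M))$, or fail if $z$ has depth $d-1$.

Suppose that the $M_h$ are independent Poisson variables with means $\lambda_h$. They are admissible with probability $1-O(d^{-2})$. The atom examined at each step is determined by the counts of atoms with smaller numbers. By (B.1) and the Berry–Esseen theorem, the probability of failure is at most
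$$\big(1-\overline\Phi(x+1)+C/d\big)^d+O(d^{-2}).$$
This tends to 0, because $d\,\overline\Phi(\sqrt{2\log d}-1)\to\infty$.

*Step 4: the $L^p$-quantile follows the walk.* Assume that
$$(\log n)^{\nu^d}\ge B^6.\tag{B.2}$$
For large $n$ we have $\log n\le K\le2n^{1-\nu}$. Put $\delta_*=K^{-1/(1-\nu)}$ and $\delta_\ell=\delta_*^{1-\nu^{\ell-1}}$ for $\ell\ge0$. Then
$$\delta_1=1,\qquad \delta_\ell^\nu=K\delta_{\ell+1},\qquad \delta_\ell>\delta_*,\qquad \delta_\ell/\delta_{\ell+1}=K^{\nu^{\ell-1}}\ge B^6\quad(\ell\le d).$$
Since $\nu\le1/2$ and $K\le2n^{1-\nu}$, we also have
$$\delta_\ell^{\nu-1}\delta_{\ell+1}=\delta_\ell^{2\nu-1}/K\le K\delta_*,\qquad \delta_2^2\le\delta_*,\qquad \kappa\le4K\delta_*.\tag{B.3}$$

Write $[y]=\sum_\ell y_\ell\delta_\ell$. Place mass $\lambda_h/n$ at $[y^h]>0$ for each $h\le R$, and the remaining mass at 0. The counts of a sample at the atoms $[y^h]$ are within $B^2/n\to0$ of the Poisson counts in total variation. So, as $d\to\infty$, they are admissible and the walk succeeds with probability tending to 1.

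Suppose that it succeeds at the node $z$, of depth $\ell$ and with atom $i$. Let $\bar z=(z,v_z(M),0,\dots,0)$ and $u=[\bar z]$. For an atom $h$, let $m$ be the first coordinate in which $y^h$ and $\bar z$ differ. The order of the visits and the choice of offsets give two cases:

- if $h\le i$, then $m\le\ell$ and $y^h_m>\bar z_m$;
- if $h>i$, then $m\le\ell+1$ and $y^h_m<\bar z_m$.

Moreover,
$$[y^h]-u=(y^h_m-\bar z_m)\delta_m+O(B\delta_{m+1}),\qquad |y^h_m-\bar z_m|\ge1/B.$$
Thus the atoms above $u$ are exactly $0,\dots,i$. Every atom is at distance at least $2\eta$ from $u$, where $\eta=\delta_d/(4B)$.

The atoms $h\le i$ with a given value of $m$ are exactly those that contribute to $G_{(z_0,\dots,z_m)}(M)$. By the definition of the walk, this sum equals $\bar z_1^\nu$ for $m=0$, and $\nu\bar z_1^{\nu-1}\bar z_{m+1}$ for $1\le m\le\ell$. Taylor's formula and (B.3) now give
$$\sum_{h\le i}M_h([y^h]-u)^\nu=K\big\{\bar z_1^\nu+\nu\bar z_1^{\nu-1}(u-\bar z_1)\big\}+O(B^3K\delta_*)=Ku^\nu+O(B^3K\delta_*).$$

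All but at most $B$ observations equal 0. The negative terms of $S(u)$ therefore add up to $-Ku^\nu+O(\kappa B^2)$, and $S(u)=O(B^3K\delta_*)$. Because of the observations at 0, the function $S$ decreases at rate at least $cK/B$ on $[u-\eta,u+\eta]$. Since $\delta_d/\delta_*\ge B^6$, it follows that $|\widehat q-u|<\eta$ for large $d$.

Hence $N_n=\sum_{h\le i}M_h$ and $\Lambda_n=\sum_{h\le i}\lambda_h$. By (B.1) and the growth of $(\lambda_h)$,
$$Z_n\ge x-2=\sqrt{2\log d}-4.$$

Moving each observation by at most $\eta/3$ moves $\widehat q$ by at most $\eta/3$. We may therefore replace each atom, including the one at 0, by any continuous law within distance $\eta/3$ of it. This leaves $N_n$ and $\Lambda_n$ unchanged on the event of success, and defines $F_n$.

*Step 5: the choice of $d$.* For any $\nu$, condition (B.2) holds if $d=d_n\to\infty$ slowly enough. This proves the first assertion.

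Now let $\nu$ be rational. The elements of $X_T$ are then algebraic numbers of degree at most $C^{2^T}$. We use the following standard facts about the logarithmic Weil height $\mathrm{ht}$ (Bombieri and Gubler, 2006, Section 1.5):

- a sum, product or quotient of $u$ and $v$ has height at most $\mathrm{ht}(u)+\mathrm{ht}(v)+\log2$;
- $\mathrm{ht}(u^s)=s\,\mathrm{ht}(u)$ for rational $s>0$;
- $\big|\log|u|\big|\le\deg(u)\,\mathrm{ht}(u)$ for $u\ne0$.

Heights in $X_T$ are thus at most $C^{T+1}$, and $\log\log\chi(T)=O(2^T)$. In particular, $\Gamma(\lambda)\le A_3(\lambda)$ for large $\lambda$.

Consider a subtree whose root has depth $d-1-m$, entered when the last expected count used is $\lambda$. We claim that it is left with a last expected count of at most $A_{2m+3}(\lambda)$. This is true for $m=0$. At the next value $m+1$, the root uses $\lambda'=\Gamma(\lambda)$ and has at most $\lambda'^2\le A_4(\lambda)$ children. By induction, the last count is at most
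$$A_{2m+4}(\lambda'^2)\le A_{2m+4}(A_{2m+4}(\lambda))\le A_{2m+5}(\lambda),$$
which proves the claim. It follows that $B\le A_{2d+2}(d^2)\le A_{2d+3}(2)$.

Take $d=\lfloor a(n)/3\rfloor$. For large $n$ we have $n>A_{2d+4}(2)\ge A_3(B)$, which implies (B.2) because $d\le B$. Finally, $\sqrt{2\log d}=\sqrt{2\log a(n)}-o(1)$.

*Step 6: a single distribution.* We may write $F_n=(1-\epsilon_n)P_n+\epsilon_nP_n'$. Here $\epsilon_n\to0$, the law $P_n'$ is continuous with compact support in $(0,\infty)$, and $P_n$ is any continuous law on $[0,\eta_n/3]$.

Choose an increasing sequence $(n_j)_{j\ge1}$ with $\epsilon_{n_j}\le4^{-j}/n_{j-1}$, where $n_0=1$. Let $F$ give weight $\epsilon_{n_j}$ to $P'_{n_j}$ dilated by a factor $c_j$, and the remaining weight to the uniform law on $[0,1]$. Take $c_j$ so large that the uniform component and all earlier components lie in $[0,c_j\eta_{n_j}/3]$.

Then $F$ is within $o(1/n_j)$ in total variation of a dilation of a permitted choice of $F_{n_j}$. The two samples of size $n_j$ can be coupled to agree with probability tending to 1. When they agree, the two values of $\Lambda_{n_j}$ differ by $o(1)$. Since $Z_n$ is scale invariant, the result follows. ∎

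### B.3 Proofs of Theorem 4 and Corollary 1

*Upper bound.* All estimates in this part are uniform in $F,p,\alpha$. Let $\mathcal L=\log n$, $t_*=\mathcal L^5/n$, $W=(t_*,1-t_*)$ and $v(t)=(t-t_*)/(1-2t_*)$. Let $M$ be the number of points in $W$, and let $\beta$ be $\Delta$ minus its linear interpolant on $W$.

Apply the theorem of Komlós et al. (1975) conditionally on $\mathcal G_W$. On an enlarged probability space, it provides a Brownian bridge $\mathbb B$, independent of $\mathcal G_W$, such that
$$\sup_{t\in W}|\beta(t)-\sqrt M\,\mathbb B(v(t))|\le C\mathcal L$$
except with probability $O(1/n)$.

Take a grid $\mathcal L^6/(2n)=s_0<\dots<s_G=1-2t_*$ with $s_i/s_{i-1}\le1+\mathcal L^{-1/4}$ and $G=O(\mathcal L^{5/4})$. Put $v_i=v(s_i)$. The interpolant is $O_{\mathbb P}(\mathcal L^{5/2})$. By the modulus of continuity of Brownian motion,
$$\max_i\ \sup_{s_{i-1}\le t\le s_i}\Big|\frac{\Delta(t)}{\sqrt{1+nt}}-\frac{\mathbb B(v_i)}{\sqrt{v_i}}\Big|=o_{\mathbb P}(1).\tag{B.4}$$
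The event $\{N_n\ge\mathcal L^6,\ \widehat t\le s_0\}$ has vanishing probability, and so does $\{|Z_n|>x,\ \widehat t\ge s_G\}$. If $s_0<\widehat t<s_G$, there is an $i$ with $T_{i-1}<0\le T_i$, where $T_i=S(Q(s_i))$. For this $i$ we have $\widehat t\in[s_{i-1},s_i]$.

Let $\varphi_i(t)=\psi(Q(t)-Q(s_i))$ and $\omega_i=\varphi_i(t_*)-\varphi_i(1-t_*)$. Integration by parts gives
$$T_i=\mathbb E[T_i\mid\mathcal G_W]+\int_W\beta\,d(-\varphi_i).$$
Define $\widetilde T_i$ by replacing $\beta$ with $\sqrt M\,\mathbb B\circ v$. Then $|T_i-\widetilde T_i|\le C\mathcal L\omega_i$, except with probability $O(1/n)$. By Lemma A.1, $\mathbb P(|T_i|\le C\mathcal L\omega_i)=O(\mathcal L^{-3/2})$. The events $E_i=\{\widetilde T_i\ge0\}$ therefore satisfy
$$\sum_i\mathbb P\big(E_i\,\triangle\,\{T_i\ge0\}\big)=O(\mathcal L^{-1/4}).$$
Since $T_i$ increases with $i$, the sum $\sum_i\mathbb P(E_{i-1}\setminus E_i\mid\mathcal G_W)$ tends to 0 in probability.

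Given $\mathcal G_W$, each $E_i$ is a half-space defined by the integral of $\mathbb B$ against a nonzero positive measure. The covariance function of $\mathbb B$ is nonnegative. So Lemma A.5 applies conditionally, with $\eta_i=\mathbb B(v_i)/\sqrt{v_i(1-v_i)}$. Together with (A.1) and (B.4), it bounds the limit superior by $\Pi(x')$ for every $0<x'<x$. Let $x'\uparrow x$.

*Lower bound.* Let $\rho$ be a nondecreasing step function with finitely many values, all in $(0,1]$. Let $\lambda=\lceil(\log n)^7\rceil$.

Put mass $\lambda/n$ at $K^{1/\nu}$. For the integers $j\in[\lambda/2,2\lambda]$, put masses at the points $(j+1/2)^{1/\nu}$ in such a way that
$$n\overline F(j^{1/\nu})=\lambda\big/\rho\big((j-\lambda)/\sqrt\lambda\big)^2.$$
This is possible because $\rho$ is nondecreasing. Put the remaining mass at 0.

Let $M_0$ be the count at $K^{1/\nu}$. With probability tending to 1, we have $M_0\in[\lambda/2,2\lambda]$ and only $O(\lambda)$ observations are nonzero. Since $K\ge n^\theta$ and $\kappa\le1$, we then have $S(u)/K=M_0-u^\nu+o(1)$ uniformly over $0\le u\le(3\lambda)^{1/\nu}$. Thus $\widehat q^{\,\nu}=M_0+o(1)$, and
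$$\Lambda_n=\lambda\big/\rho\big((M_0-\lambda)/\sqrt\lambda\big)^2.$$

The central limit theorem, applied first to $M_0$ and then conditionally to the other counts, gives
$$Z_n\xrightarrow{d}\rho(\xi)\xi+\sqrt{1-\rho(\xi)^2}\,\eta,$$
with $\xi,\eta$ independent standard normal. Also $N_n\ge(\log n)^6$ with probability tending to 1. The distribution can be made continuous as in Step 4 of Section B.2.

Now let $\rho$ approach the function $\xi\mapsto\min(1,\xi_+/x)$. For that function, the limiting variable exceeds $x$ exactly when $\xi_+^2+\eta_+^2>x^2$, up to a null set. This event has probability $\Pi(x)$, which proves Theorem 4.

*Proof of Corollary 1.* Choose $x<2.36$ with $2\Pi(x)<0.05$. On the event $\{|Z_n|\le x,\ N_n\ge(\log n)^6\}$, the ratio $(1+\Lambda_n)/N_n$ tends to 1 uniformly. So $|N_n-\Lambda_n|\le2.36\sqrt{N_n}$ on this event for large $n$. Apply Theorem 4 with both signs. ∎
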